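\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\op}[1]{\mathbf{#1}\,}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\Weak}{\mathbin{\mathbf{W}}}
\newcommand{\PG}{\mathcal{G}}
\newcommand{\nm}[1]{\mathit{#1}}

\title{A Complete Abstraction for Universal Temporal Properties\\ of Coloured Nets with Bounded Skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forgetting the colours of a uniform coloured Petri net yields a place/transition net, its \emph{skeleton}.
The skeleton may miss deadlocks, so its universal temporal properties ($ACTL^*$) need not hold in the coloured net.
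Wallner and Wolf gave sufficient conditions for transferring them.
We determine exactly what can be transferred.
From a skeleton and a set of transition classes known to be full, we construct a \emph{pattern graph}.
If the skeleton is bounded, this graph is finite, and it satisfies an $ACTL^*$ formula if and only if every coloured net with this skeleton and these full classes does.
For unbounded skeletons, the equivalence holds with countable colour domains and can fail with finite ones.
Deciding whether all colourings satisfy an $ACTL^*$ formula is PSPACE-complete for safe skeletons and EXPSPACE-complete for $k$-bounded skeletons, for each $k\geq 2$.
For existential $CTL$ formulas it is undecidable, even for safe skeletons.
We also give a decidable characterisation of the $ACTL^*$ formulas that transfer from every unmodified skeleton.
\end{abstract}

\section{Introduction}\label{sec:intro}

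The state space of a coloured Petri net is often too large for model checking, and even its unfolding may be too large to build.
Its skeleton, in contrast, is available at once: we keep the places, the transitions and the numbers of tokens, and we drop colours and guards.
Every firing sequence of the coloured net can be repeated in the skeleton.
However, guards may stop the coloured net where the skeleton continues.
Temporal logic reads a deadlock as a state that repeats forever, so the coloured net can have paths that the skeleton lacks.
The question is therefore which properties of the coloured net follow from its skeleton.

\begin{example}\label{ex:intro}
Let $S_0$ have the transitions $a: p\to p'$ and $b: q\to q'$, with one initial token on each of $p$ and $q$.
It satisfies
\[
\phi_1=\op{AF} q'\geq 1,\qquad
\phi_2=\op{AX} p'+q'\geq 1,\qquad
\phi_3=(\op{AG} q'\leq 0)\vee(\op{AF} q'\geq 1).
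\]
Consider a coloured net with skeleton $S_0$.
If its guards reject both initial tokens, then $\phi_1$ and $\phi_2$ fail.
Formula $\phi_3$ holds whatever the guards are: firing $a$ does not change the colour of the token on $q$, so $b$ is either never enabled or stays enabled until it fires.
\end{example}

Wallner and Wolf \cite{WW} transfer $ACTL^*$ formulas when the coloured net has no deadlocks, or when its skeleton preserves them.
The latter is the case if all minimal transition classes are \emph{full}, that is, accept every combination of input colours.
For other nets, they treat safety formulas, and they treat formulas without $\mathbf X$ by adding transitions that drain the input places of non-full minimal classes.

These criteria are incomplete.
If the guard of $b$ in Example~\ref{ex:intro} rejects some colour, none of them establishes $\phi_3$.
The net has deadlocks, the class of $b$ is not full, $\phi_3$ is not a safety formula, and both disjuncts are false once $q$ can be drained.
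The example also shows that the safety theorem of \cite[Section~5.4]{WW} needs a restriction on $\mathbf X$, since $\phi_2$ is a safety formula in the sense defined there.

In this paper, we give an exact criterion.
Let $S$ be a place/transition net and $\Phi$ a possibly empty set of classes known to be full.
We define a Kripke structure $\PG(S,\Phi)$ that records which sets of tokens may currently be consumed by which transitions.
Our main result (Theorem~\ref{thm:main}) says that, for bounded $S$ and every $ACTL^*$ formula $\phi$,
\[
\PG(S,\Phi)\models\phi
\quad\Longleftrightarrow\quad
\begin{array}{l}
\text{every coloured net with skeleton $S$}\\
\text{in which the classes of $\Phi$ are full satisfies $\phi$.}
\end{array}
\]
There is no assumption on deadlocks, and $\phi$ may contain $\mathbf X$ and express liveness.
The implication from left to right holds for unbounded $S$ as well.
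The converse means that no sound method can conclude more from the same information.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:basic} fixes notation.
Section~\ref{sec:patterns} introduces the pattern graph.
Section~\ref{sec:sim} proves the main theorem and shows that its boundedness assumption cannot be dropped for finite colour domains.
Section~\ref{sec:without} treats the cases where patterns are not needed, and replaces the safety theorem by an exact characterisation.
Section~\ref{sec:checking} determines the complexity for $k$-bounded skeletons.
Section~\ref{sec:ext} shows that the problem becomes undecidable for existential formulas.

\section{Related work}\label{sec:related}

Skeletons go back to Vautherin \cite{Vau}, and Findlow \cite{Fin} characterised deadlock-preserving skeletons through full classes.
Preservation of temporal formulas along net morphisms is studied in \cite{BrG,PGE}.
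Colours are also forgotten in order to answer reachability queries \cite{Klo} and to find candidates for symbolic invariants \cite{Cap}.
The closest work is \cite{WW}, whose setting we adopt.
We know of no earlier completeness theorem for skeleton abstraction and $ACTL^*$.

Several of our ideas have origins elsewhere.
Asking whether all concretisations of an abstract model satisfy a formula is the idea of generalised model checking \cite{BG}.
Module checking \cite{KVWmod} similarly quantifies over all environments that disable transitions.
A guard is more limited than such an environment, as it sees only the tokens of one firing.
Representing a class of systems by a structure that is maximal under simulation is due to Grumberg and Long \cite{GL}.
In the solution of Petri games \cite{FO,FGHO}, a token commits to a set of transitions that it allows.
Our patterns attach similar information to sets of tokens.
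We realise them by the classical probabilistic proof of the extension axioms \cite{ER,Fag}.
Finally, the undecidability proof uses a global condition to single out the interleavings in which independent processes run in lockstep, a device used for Petri games in \cite{FGHO}.

\section{Basic definitions}\label{sec:basic}

We start with nets without colours.

\begin{definition}[Place/Transition Net]
A \emph{P/T net} $S$ has finite sets $P$ of places and $T$ of transitions, an initial marking $m_0\in\Nat^P$, and vectors $t^-,t^+\in\Nat^P$ for each $t\in T$.
If $t^-\leq m$, then $t$ is enabled in $m$ and leads to $m-t^-+t^+$.
The net is \emph{$k$-bounded} if no reachable marking has more than $k$ tokens on a place, \emph{bounded} if this holds for some $k$, and \emph{safe} if it holds for $k=1$.
\end{definition}

Since we fix a skeleton and vary the colours, we describe coloured nets from that side.

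\begin{definition}[Colouring]
A \emph{colouring} $C$ of $S$ assigns a non-empty colour domain $\chi(p)$ to each place.
A marking $M$ of $C$ is a finite multiset of pairs $[p,c]$ with $c\in\chi(p)$, and $\mu(M)\in\Nat^P$ counts its tokens on each place.
The colouring has an initial marking $M_0$ with $\mu(M_0)=m_0$.
Each transition $t$ has a set of \emph{modes}, which are pairs $(\alpha,\beta)$ of markings with $\mu(\alpha)=t^-$ and $\mu(\beta)=t^+$.
A mode is enabled in $M$ if its \emph{input} $\alpha$ satisfies $\alpha\leq M$, and it then leads to $M-\alpha+\beta$.
We call $C$ \emph{finite} if all colour domains are finite, and \emph{countable} if they are finite or countably infinite.
\end{definition}

The finite colourings of $S$ are the uniform coloured nets of \cite{WW} with skeleton $S$.
Indeed, an assignment that satisfies a guard determines a pair $(\alpha,\beta)$.
Conversely, any set of pairs can be listed in a guard that has one variable for each consumed or produced token.

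A \emph{transition class} consists of all transitions with a given input vector, and we identify it with that vector.

\begin{definition}[Full Class \cite{Fin,WW}]
A vector $f\in T^-=\{t^-\mid t\in T\}$ is \emph{full} in $C$ if every marking $\alpha$ with $\mu(\alpha)=f$ is the input of some mode.
For $\Phi\subseteq T^-$, a \emph{$\Phi$-colouring} is a colouring in which all vectors of $\Phi$ are full.
\end{definition}

Every colouring is a $\emptyset$-colouring.
The net $S$ itself, with one colour and all modes, is a $\Phi$-colouring for every $\Phi$.

A \emph{Kripke structure} has labelled states, a set of initial states, and an edge relation in which every state has a successor.
As in \cite{WW}, we regard a net as a Kripke structure by taking its reachability graph and adding a self-loop at each deadlock.
The label of $M$ is $\mu(M)$, and atomic propositions are inequalities $\sum_p k_p\cdot p\leq k$ with integer coefficients.
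They are closed under negation.
A place name $p$ used as a formula abbreviates $p\geq 1$.

We use the standard semantics of $CTL^*$, where $\mathbf W$ is weak until.
A structure satisfies a state formula if all its initial states do.
The fragment $ACTL^*$ consists of the state formulas built from atomic propositions with $\wedge,\vee,\mathbf X,\mathbf F,\mathbf G,\mathbf U,\mathbf W,\mathbf R$ and $\mathbf A$.
In $ACTL$, each temporal operator directly follows an $\mathbf A$.
The negations of $ACTL$ formulas form $ECTL$.
An $LTL$ formula $\psi$ is read as $\op A\psi$.

\begin{definition}[Simulation]
A relation between the states of $K$ and $K'$ is a \emph{simulation} if related states $q,q'$ have the same label and every successor of $q$ is related to some successor of $q'$.
We write $K\preceq K'$ if some simulation relates every initial state of $K$ to an initial state of $K'$.
\end{definition}

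\begin{lemma}[Simulation and $ACTL^*$ \cite{GL}]\label{lem:sim}
If $K\preceq K'$ and $K'$ satisfies an $ACTL^*$ formula, then so does $K$.
\end{lemma}

\section{Patterns and the pattern graph}\label{sec:patterns}

A guard that accepts or rejects certain tokens keeps doing so as long as none of these tokens is consumed.
We now build a structure that has this persistence, respects $\Phi$, and is otherwise unconstrained.

A \emph{token set} is a finite set $X$ whose elements are each assigned to a place.
Again, $\mu(X)\in\Nat^P$ is the vector of token counts.

\begin{definition}[Pattern]
A \emph{candidate} on $X$ is a pair $(t,Y)$ with $t\in T$, $Y\subseteq X$ and $\mu(Y)=t^-$.
A \emph{pattern} $[X,E]$ consists of a token set $X$ and a set $E$ of candidates on $X$, called \emph{allowed}, such that every $Y\subseteq X$ with $\mu(Y)\in\Phi$ occurs in an allowed candidate $(t,Y)$.
For $X_1\subseteq X$, we put $E|X_1=\{(t,Y)\in E\mid Y\subseteq X_1\}$.

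An \emph{embedding} of $[X,E]$ into $[X',E']$ is an injective map $e:X\to X'$ that preserves places and satisfies $(t,Y)\in E\Leftrightarrow(t,e(Y))\in E'$ for all candidates on $X$.
A bijective embedding is an \emph{isomorphism}.
\end{definition}

\begin{definition}[Pattern Graph]
There is a step $[X,E]\xrightarrow{t}[X',E']$ if, for some $(t,Y)\in E$ and some set $Z$ of new tokens with $\mu(Z)=t^+$,
\[
X'=(X\setminus Y)\uplus Z
\qquad\text{and}\qquad
E'|(X\setminus Y)=E|(X\setminus Y).
\]
A pattern is initial if $\mu(X)=m_0$.
The \emph{pattern graph} $\PG(S,\Phi)$ has as states the patterns reachable from the initial ones, taken up to isomorphism.
Its edges are the steps, together with a self-loop at each pattern that has no step.
The label of $[X,E]$ is $\mu(X)$.
\end{definition}

Every allowed candidate gives rise to a step, since we may allow all candidates that contain a new token.
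Hence $[X,E]$ is a deadlock if and only if $E=\emptyset$.
All labels in $\PG(S,\Phi)$ are reachable markings of $S$, so the graph is finite if $S$ is bounded.

If $S$ is safe, each transition has at most one candidate.
A pattern is then a marking $m$ with a set $E$ of transitions enabled in $m$.
Firing $t\in E$ keeps the status of the transitions enabled in $m-t^-$ and chooses the other statuses anew, subject to $\Phi$.

\begin{example}
For the net of Example~\ref{ex:intro}, $\PG(S_0,\emptyset)$ has four initial states, one for each $E\subseteq\{a,b\}$.
Firing $a$ keeps the status of $b$.
The initial states with $b\notin E$ therefore satisfy $\op{AG}q'\leq 0$, and the other two satisfy $\op{AF}q'\geq 1$.
So the pattern graph satisfies $\phi_3$.
The initial state with $E=\emptyset$ violates $\phi_1$ and $\phi_2$.
\end{example}

\section{Simulation relations between colourings and the pattern graph}\label{sec:sim}

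We show that the pattern graph simulates all colourings (Section~\ref{subsec:sound}) and is in turn simulated by suitable colourings (Section~\ref{subsec:complete}).
Section~\ref{subsec:unbounded} explains the role of boundedness.

\subsection{Soundness}\label{subsec:sound}

\begin{lemma}[The Pattern Graph Simulates Every Colouring]\label{lem:sound}
For every countable $\Phi$-colouring $C$ of $S$, we have $C\preceq\PG(S,\Phi)$.
\end{lemma}

\begin{proof}
Let $M$ be a reachable marking of $C$.
Take a token set $X$ with one element for each token of $M$, counting multiplicities.
For $Y\subseteq X$, let $c(Y)\leq M$ be the corresponding multiset.
Allow $(t,Y)$ if and only if $c(Y)$ is the input of a mode of $t$.
As the vectors in $\Phi$ are full, this defines a pattern $h(M)=[X,E]$, which is unique up to isomorphism.
Its label is $\mu(M)$, and $h(M_0)$ is initial.

If $M$ is a deadlock, then $E=\emptyset$, and the self-loop at $M$ is matched by the one at $h(M)$.
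Otherwise, let a mode $(\alpha,\beta)$ of $t$ lead from $M$ to $M'$.
Choose $Y\subseteq X$ with $c(Y)=\alpha$, so that $(t,Y)\in E$, and represent $\beta$ by a set $Z$ of new tokens.
Then $(X\setminus Y)\uplus Z$ represents $M'$.
The tokens in $X\setminus Y$ keep their colours, so the candidates on $X\setminus Y$ keep their status.
Thus $h(M)\xrightarrow{t}h(M')$, and the graph of $h$ is a simulation.
\end{proof}

\subsection{Completeness}\label{subsec:complete}

In a step of the pattern graph, the new tokens may be related in any way to the remaining tokens, including those that the transition does not touch.
A colouring must offer all these possibilities with fixed guards, and with finitely many colours if it is to be finite.
We achieve this by choosing the guards at random.

In the next lemma, we regard $\Omega=P\times D$ as a token set, where $[p,c]$ lies on $p$.
We speak of a pattern on $\Omega$ even if $D$ is infinite.

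\begin{lemma}[Extension Property]\label{lem:ext}
Let $[\emptyset,E_\emptyset]$ be a pattern and $b\in\Nat\cup\{\infty\}$.
There are a non-empty countable set $D$, finite if $b$ is finite, and a pattern $[\Omega,\Gamma]$ on $\Omega=P\times D$ with $\Gamma|\emptyset=E_\emptyset$ that has the following property.
For every finite pattern $[X,E]$ with $|X|\leq b$ and every $X_1\subseteq X$, each embedding of $[X_1,E|X_1]$ into $[\Omega,\Gamma]$ extends to an embedding of $[X,E]$.
\end{lemma}

The set $E_\emptyset$ matters only if some transition has no input place.

\begin{proof}
For a token set $Y$, call a subset of $\{t\mid t^-=\mu(Y)\}$ \emph{admissible} if it is non-empty or $\mu(Y)\notin\Phi$.
There is at least one admissible set, since $\Phi\subseteq T^-$, and there are at most $2^{|T|}$.
Independently for each finite non-empty $Y\subseteq\Omega$, choose an admissible set $\Gamma_Y$ uniformly at random.
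Then $\Gamma=E_\emptyset\cup\{(t,Y)\mid t\in\Gamma_Y\}$ defines a pattern on $\Omega$.

A \emph{request} consists of a finite set $V\subseteq\Omega$ with $|V|<b$, a place $p$, and, for every $Y\subseteq V$, a set $\rho(Y)$ that is admissible for $Y$ extended by one token on $p$.
A token $z\in(\{p\}\times D)\setminus V$ \emph{meets} the request if $\Gamma_{Y\cup\{z\}}=\rho(Y)$ for all $Y\subseteq V$.

It suffices that every request is met.
To extend an embedding $e$ from $X_1$ to $X_1\cup\{x\}$, take $V=e(X_1)$, the place of $x$, and
\[
\rho(e(Y))=\{t\mid (t,Y\cup\{x\})\in E\}\qquad(Y\subseteq X_1).
\]
Map $x$ to a token that meets this request.
Repeating this extends $e$ to $X$.

Let $b$ be finite, $D=\{1,\dots,N\}$ with $N>b$, and $\varepsilon=2^{-|T|2^b}$.
Fix a request.
Each $z\in(\{p\}\times D)\setminus V$ meets it with probability at least $\varepsilon$.
For different $z$, these events depend on disjoint families of random choices, so they are independent.
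The request is therefore unmet with probability at most $(1-\varepsilon)^{N-b}$.
There are at most $(|P|N+1)^b\,|P|/\varepsilon$ requests.
So the probability that some request is unmet is at most
\[
(|P|N+1)^b\,|P|\,\varepsilon^{-1}(1-\varepsilon)^{N-b},
\]
which is less than $1$ for large $N$.

For $b=\infty$, take $D=\Nat$.
Each request now has infinitely many independent trials with the same positive probability of success, so it is met almost surely.
There are countably many requests, so almost surely all of them are met.
\end{proof}

For an initial pattern $A$, let $\PG_A$ be the pattern graph with $A$ as its only initial state.

\begin{lemma}[Realisation]\label{lem:real}
For every initial pattern $A$, there is a countable $\Phi$-colouring $C_A$ of $S$ with $\PG_A\preceq C_A$.
If $S$ is bounded, $C_A$ can be chosen finite.
\end{lemma}

\begin{proof}
Let $A=[X_0,E_0]$, and let $b$ be the supremum of the total number of tokens in the reachable markings of $S$.
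Apply Lemma~\ref{lem:ext} with this $b$ and $E_\emptyset=E_0|\emptyset$.
Give every place the colour domain $D$.
The modes of $t$ are all pairs $(\alpha,\beta)$ with $\mu(\alpha)=t^-$ and $\mu(\beta)=t^+$ such that
\begin{itemize}
\item $\alpha$ is a set and $(t,\alpha)\in\Gamma$, or
\item $\alpha$ contains some element of $\Omega$ more than once.
\end{itemize}
Every $f\in\Phi$ is full: inputs that are sets are covered because $[\Omega,\Gamma]$ is a pattern, and the others by the second item.
The empty map embeds $[\emptyset,E_0|\emptyset]$, so it extends to an embedding $e_0$ of $A$.
We take $e_0(X_0)$ as the initial marking.

Relate a state $[X,E]$ to a reachable marking $M$ if $M=e(X)$ for some embedding $e$ into $[\Omega,\Gamma]$.
This relates the initial states and preserves labels.
Such an $M$ is a set, so every $\alpha\leq M$ has the form $e(Y)$ with $Y\subseteq X$.
Hence $t$ is enabled in $M$ if and only if $E$ contains a candidate of $t$.
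In particular, if $E=\emptyset$, then $M$ is a deadlock and the self-loops match.

Now consider a step that uses $(t,Y)\in E$ and leads to $[X',E']$, where $X'=(X\setminus Y)\uplus Z$.
Since $E'$ and $E$ agree on $X\setminus Y$, the restriction of $e$ embeds $[X\setminus Y,E'|(X\setminus Y)]$.
We have $|X'|\leq b$ because $\mu(X')$ is reachable in $S$.
So this restriction extends to an embedding $e'$ of $[X',E']$.
The pair $(e(Y),e'(Z))$ is a mode of $t$.
It leads from $M$ to $e(X\setminus Y)+e'(Z)=e'(X')$, which is related to $[X',E']$.
\end{proof}

The two simulations give our main result.

\begin{theorem}[Soundness and Completeness]\label{thm:main}
Let $S$ be a P/T net, $\Phi\subseteq T^-$, and $\phi$ an $ACTL^*$ formula.
Consider the following statements.
\begin{enumerate}
\item[a)] $\PG(S,\Phi)\models\phi$.
\item[b)] Every countable $\Phi$-colouring of $S$ satisfies $\phi$.
\item[c)] Every finite $\Phi$-colouring of $S$ satisfies $\phi$.
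\end{enumerate}
Then a) and b) are equivalent and imply c).
If $S$ is bounded, all three are equivalent.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:sim} and~\ref{lem:sound}, a) implies b), and b) trivially implies c).
If a) fails, then $\PG_A\not\models\phi$ for some initial pattern $A$.
By Lemmas~\ref{lem:sim} and~\ref{lem:real}, $C_A\not\models\phi$.
So b) fails, and c) fails as well if $S$ is bounded.
\end{proof}

The finitely many colourings $C_A$ do not depend on $\phi$.
Moreover, both simulations relate states that enable the same transitions.
The theorem thus remains true if ``$t$ is enabled'' and its negation are added as atomic propositions.
We do not use such propositions below.

If $\Phi$ contains all minimal vectors of $T^-$, then $E=\emptyset$ is possible only if $\mu(X)$ is a deadlock of $S$.
In this case $\mu$ is a simulation from $\PG(S,\Phi)$ to $S$, and we recover the result of \cite{WW} on deadlock-preserving skeletons.

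\subsection{Unbounded skeletons}\label{subsec:unbounded}

With unboundedly many tokens, a formula can force infinitely many colours.

\begin{theorem}[Boundedness Is Needed]\label{thm:unbounded}
There are an unbounded net $S$ and an $ACTL$ formula that holds in all finite colourings of $S$ but not in $\PG(S,\emptyset)$.
\end{theorem}

\begin{proof}
The places are $c_1,\dots,c_4,p,q,r,s,z$, and the initial marking is one token on $c_1$.
The transitions are
\begin{gather*}
g: c_1\to c_1+p+q+r,\qquad u: p+q\to z,\qquad c_i\to c_{i+1}\quad(i=1,2,3),\\
c_2+r\to c_2+s,\qquad c_3+p\to c_3,\qquad c_3+q\to c_3 .
\end{gather*}
The formula is $\neg\psi$, where
\begin{align*}
\nm{match}&=\op E\big(c_2\Until(c_2\wedge p=0)\big),\\
\nm{indep}&=c_2\wedge\op{EX}\big(c_3\wedge\op{EF}(c_4\wedge p=r\wedge q=s\wedge\op{EX}z=0)\big),\\
\nm{all}&=\op E\big(\nm{indep}\Until(\nm{indep}\wedge r=0)\big),\\
\psi&=\op{EG}\big(c_1\wedge\op{EX}(\nm{match}\wedge\nm{all})\big).
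\end{align*}
No transition consumes from $z$, so $\nm{indep}$ and $\nm{all}$ imply $z=0$.
When $c_4$ is marked, only $u$ can fire.
There, $\op{EX}z=0$ says that the state is a deadlock with $z=0$.

Suppose that a finite colouring satisfies $\psi$.
All states on the witnessing path have $c_1$ marked and $z=0$, and none is a deadlock.
So the path fires $g$ forever.
After $n$ firings, consider the bipartite graph on the $n$ tokens of $p$ and the $n$ tokens of $q$, in which two tokens are adjacent if they form the input of a mode of $u$.
By $\nm{match}$, it has a perfect matching, so no independent set has more than $n$ elements.

Along a path witnessing $\nm{all}$, the tokens on $p$ and $q$ are untouched, and $(r,s)$ takes every value $(n-k,k)$ with $0\leq k\leq n$.
For each $k$, $\nm{indep}$ yields an independent set with $n-k$ tokens on $p$ and $k$ tokens on $q$.
This set has maximum size.
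Tokens of the same colour on $p$ have the same neighbours, so the set contains all or none of them.
We thus obtain $n+1$ different subsets of $\chi(p)$.
Hence $n+1\leq 2^{|\chi(p)|}$ for all $n$, a contradiction.

In the pattern graph, always allow all candidates of the transitions other than $u$.
Let $x_i$ and $y_i$ be the tokens that the $i$-th firing of $g$ puts on $p$ and $q$.
Allow $(u,\{x_i,y_j\})$ if and only if $i\leq j$.
After $n$ firings, the pairs $\{x_i,y_i\}$ form a perfect matching.
For each $k$, the set $\{x_{k+1},\dots,x_n,y_1,\dots,y_k\}$ is independent, and the other tokens on $p$ and $q$ can be discarded while $c_3$ is marked.
So an initial pattern satisfies $\psi$.
\end{proof}

\section{Transfer without patterns}\label{sec:without}

We now consider two situations in which patterns can be avoided.
The results of this section concern finite colourings and do not require boundedness.

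\subsection{Linear time properties}

A \emph{trace} of a structure is the label sequence of an infinite path from an initial state.
Call a firing sequence $m_0\xrightarrow{t_1}\cdots\xrightarrow{t_n}m_n$ of $S$, with $n\geq 0$, \emph{stoppable} if $t_i^-\neq 0$ for all $i$ and no $f\in\Phi$ satisfies $f\leq m_n$.

\begin{theorem}[Traces of Colourings]\label{thm:ltl}
The traces of the finite $\Phi$-colourings of $S$ are exactly the traces of $S$ and the words $m_0\cdots m_n m_n^\omega$ given by stoppable sequences.
Hence an $LTL$ formula holds in all finite $\Phi$-colourings if and only if it holds on all these words.
\end{theorem}

\begin{proof}
An infinite firing sequence of a colouring gives a trace of $S$.
Consider a finite one that ends in a deadlock $M$.
It uses no mode with empty input, as that mode would still be enabled.
No $f\in\Phi$ satisfies $f\leq\mu(M)$, as fullness would provide an enabled mode.
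So its image in $S$ is stoppable.

Conversely, $S$ is itself a $\Phi$-colouring.
Given a stoppable sequence, give each initial token and each produced token a colour of its own, and choose which tokens each firing consumes.
Add a spare colour to each domain so that none is empty.
Take as modes these $n$ firings, together with all possible modes of the transitions $t$ with $t^-\in\Phi$.
This is a finite $\Phi$-colouring that can execute the sequence.
Afterwards, each of the $n$ modes lacks a token that it has consumed.
The other modes are disabled because no $f\in\Phi$ satisfies $f\leq m_n$.
So the sequence ends in a deadlock.
\end{proof}

\subsection{Preserved formulas}

Next, we fix the formula and vary the net.

\begin{definition}[Preserved Formula]
Let $\phi$ be an $ACTL^*$ formula and $Q$ the set of places occurring in it.
We call $\phi$ \emph{preserved} if $S\models\phi$ implies $C\models\phi$, for every P/T net $S$ whose places include $Q$ and every finite colouring $C$ of $S$.
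\end{definition}

For a structure $K$, let $K^\circ$ arise by adding a copy $q^\circ$ of each state $q$, with the same label and with a self-loop as its only outgoing edge.
For each edge $q\to r$ of $K$, we add $q\to r^\circ$.
The copies of initial states are also initial.

\begin{theorem}[Characterisation of Preserved Formulas]\label{thm:preserved}
\leavevmode
\begin{enumerate}
\item[a)] An $ACTL^*$ formula $\phi$ is preserved if and only if $K\models\phi$ implies $K^\circ\models\phi$ for all finite structures $K$ with labels in $\Nat^Q$. This is decidable.
\item[b)] An $LTL$ formula is preserved if and only if, whenever it holds on a word $w_0w_1\cdots$ over $\Nat^Q$, it holds on $w_0\cdots w_iw_i^\omega$ for all $i\geq 0$. Deciding this is PSPACE-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(*)$ be the condition that $K\models\phi$ implies $K^\circ\models\phi$ for all $K$, finite or not.
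We first express $(*)$ as a validity problem.

Treat the atomic propositions of $\phi$ as Boolean variables $a=(a_1,\dots,a_n)$.
Let $\Sigma\subseteq\{0,1\}^n$ be the set of values that they take on $\Nat^Q$.
In $(*)$, we may equivalently use labels $\ell(q)\in\Sigma$.
Membership in $\Sigma$ is an integer programming problem and thus in NP \cite{Pap}.
So we can compute in polynomial time a propositional formula $\sigma$, with auxiliary variables, whose models project onto $\Sigma$.
With fresh variables $a'=(a'_1,\dots,a'_n)$ and $s$, put
\[
\theta=(a'=a)\wedge\op G\Big(\sigma\wedge\big(\neg s\to\op X(a'=a)\big)\wedge\big(s\to(\op X s\wedge\textstyle\bigwedge_i(a'_i\leftrightarrow\op X a'_i))\big)\Big).
\]
Thus $a'$ copies $a$ up to and including the first state with $s$, and is constant afterwards.
Consider the $CTL^*$ formula
\begin{equation}\label{eq:valid}
(\phi(a)\wedge\op A\theta)\to\phi(a').
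\end{equation}

Suppose that \eqref{eq:valid} is valid, and let $K\models\phi$.
Build a structure $L$ with two kinds of states.
Each state $q$ of $K$ is a state of $L$, with $\neg s$ and $a=a'=\ell(q)$.
Each pair $(q,v)$ with $v\in\Sigma$ is a state with $s$, $a=\ell(q)$ and $a'=v$.
The auxiliary variables are set so that $\sigma$ holds.
An edge $q\to r$ of $K$ gives the edges $q\to r$, $q\to(r,\ell(r))$ and $(q,v)\to(r,v)$.
If $q$ is initial in $K$, then $q$ and $(q,\ell(q))$ are initial in $L$.
Now $L\models\op A\theta$.
Read on $a$, the structure $L$ is bisimilar to $K$, and read on $a'$, it is bisimilar to $K^\circ$.
Hence $K^\circ\models\phi$, and $(*)$ holds.

Suppose that \eqref{eq:valid} is not valid.
Satisfiability of $CTL^*$ is decidable, and satisfiable formulas have finite models \cite{Eme}.
So \eqref{eq:valid} fails in a finite structure $L$ with one initial state, from which we may assume that all states are reachable.
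Let $K$ be $L$ read on $a$, and let $K'$ be $L$ read on $a'$.
Then $K\models\phi$ and $K'\not\models\phi$.
By $\theta$, we have $a'=a$ in the initial state, in all states with $\neg s$, and in their successors.
Relate each state $q$ of $K'$ with $\neg s$ to $q$ in $K^\circ$.
Relate each state $q$ of $K'$ with $s$ to every copy $r^\circ$ whose label is the value of $a'$ in $q$.
This is a simulation, so $K'\preceq K^\circ$ and $K^\circ\not\models\phi$.
Thus $(*)$ fails for a finite $K$.

Consequently, $(*)$, its restriction to finite structures, and the validity of \eqref{eq:valid} are equivalent, and they are decidable.

a) Let $C$ be a colouring of $S$.
Relate $M$ to $\mu(M)^\circ$ if $M$ is a deadlock, and to $\mu(M)$ otherwise.
This shows $C\preceq S^\circ$, so $(*)$ implies that $\phi$ is preserved.

Conversely, let $K$ be finite with labels $\ell(q)\in\Nat^Q$, and let $K\models\phi$ and $K^\circ\not\models\phi$.
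We may assume that $K$ has a single initial state $q_0$.
Let $S$ have the places in $Q$ and one further place for each state of $K$.
Its initial marking is $q_0+\ell(q_0)$, and it has a transition $q+\ell(q)\to r+\ell(r)$ for each edge $q\to r$.
Its reachability graph is the reachable part of $K$, so $S\models\phi$.
Use one colour on $Q$ and the colours $\nm{go}$ and $\nm{halt}$ on the other places.
The modes consume $\nm{go}$ and produce either colour.
The two choices of the initial colour give $K^\circ$ started in $q_0$ and in $q_0^\circ$.
One of them violates $\phi$, so $\phi$ is not preserved.

b) The traces of $K^\circ$ are the traces $w$ of $K$ and the words $w_0\cdots w_iw_i^\omega$ obtained from them.
Every word is the only trace of some $K$, so $(*)$ is the stated condition.
For $\phi=\op A\psi$, formula \eqref{eq:valid} is valid if and only if the $LTL$ formula $(\psi(a)\wedge\theta)\to\psi(a')$ is valid.
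Validity and satisfiability of $LTL$ are PSPACE-complete \cite{SC}, which gives the upper bound.
For the lower bound, represent the variables of a given $LTL$ formula $\psi$ by distinct places, and let $p$ be a fresh place.
The case $i=0$ shows that $\psi\wedge(p\leq 0)\wedge\op X(p\geq 1)$ is preserved if and only if $\psi$ is unsatisfiable.
\end{proof}

The condition in b) is one direction of Lamport's definition of safety, see \cite{ADS}.
It also holds for properties that are not safety properties.
For instance, $(\op{GF}p\wedge\op{GF}\neg p)\to\psi$ is preserved for every $LTL$ formula $\psi$.
Some formulas with $\mathbf X$ are preserved too, such as $\op G((p\wedge\op X\neg p)\to\op{XX}q)$.
The part of the safety theorem of \cite{WW} that does not involve $\mathbf X$ is a special case of a).

\begin{corollary}[Safety without $\mathbf X$]
Every $ACTL^*$ formula built from atomic propositions with $\wedge$, $\vee$, $\mathbf W$ and $\mathbf A$ is preserved.
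\end{corollary}

\begin{proof}
For a path $\pi=q_0q_1\cdots$ of $K$, put $\pi^{(i)}=q_0\cdots q_{i-1}(q_i^\circ)^\omega$.
We show by induction on such path formulas that, if one holds on $\pi$ in $K$, it holds in $K^\circ$ on $\pi$ and on all $\pi^{(i)}$.
Atomic propositions, $\wedge$ and $\vee$ are immediate.
For $\op A\xi$, each path of $K^\circ$ from $q_0$ or $q_0^\circ$ has the form $\tau$ or $\tau^{(i)}$ for a path $\tau$ of $K$ from $q_0$, and the hypothesis applies to $\tau$.

For $\xi\Weak\zeta$, let $j\leq\infty$ be the first position of $\pi$ where $\zeta$ holds in $K$.
For $\pi$ itself, apply the hypothesis to its suffixes.
On $\pi^{(i)}$ with $j\leq i$, the hypothesis gives $\xi$ before position $j$ and $\zeta$ at $j$.
If $j>i$, it gives $\xi$ at positions $0,\dots,i$, and all later suffixes equal the one at $i$.
Theorem~\ref{thm:preserved} now applies.
\end{proof}

\section{Checking all colourings of a bounded net}\label{sec:checking}

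By Theorem~\ref{thm:main}, it is decidable whether all finite $\Phi$-colourings of a bounded net satisfy an $ACTL^*$ formula.
For safe nets, this problem has the same complexity as ordinary model checking.
A second token per place makes it exponentially harder.

\begin{theorem}[Complexity]\label{thm:complexity}
Fix $k\geq 1$.
Given a net $S$ that is promised to be $k$-bounded, a set $\Phi\subseteq T^-$ and a formula $\phi$, the question whether all finite $\Phi$-colourings of $S$ satisfy $\phi$ is
\begin{enumerate}
\item[a)] PSPACE-complete for $LTL$,
\item[b)] PSPACE-complete for $ACTL$ and $ACTL^*$ if $k=1$,
\item[c)] EXPSPACE-complete for $ACTL$ and $ACTL^*$ if $k\geq 2$.
\end{enumerate}
The lower bounds hold with $\Phi=\emptyset$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
A $CTL^*$ formula can be checked in space polynomial in its length and in the logarithm of the size of the structure \cite{KVW}.
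The structure need not be stored if its labels and edges can be recomputed on demand.

Represent a marking $m$ by the token set $\{(p,i)\mid 1\leq i\leq m(p)\}$.
A pattern then takes $O(|P|+|T|2^{k|P|})$ bits, and $|P|+|T|$ bits if $k=1$.
Whether there is a step between two patterns, up to isomorphism, is checked by trying all candidates and all bijections.
This takes space polynomial in the sizes of the net and the patterns.
Keeping isomorphic representatives gives a bisimilar structure.
With Theorem~\ref{thm:main}, we obtain the upper bounds in b) and c).

For a), the words in Theorem~\ref{thm:ltl} are the traces of a structure whose states are markings with two extra bits.
One records whether a transition with $t^-=0$ has fired, and the other whether the sequence has been stopped.

\medskip\noindent
\emph{PSPACE-hardness.}
All colourings satisfy $\op{AG}p\leq 0$ if and only if $S$ does.
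Deciding whether a given place of a safe net can become marked is PSPACE-hard \cite{Esp}.

\medskip\noindent
\emph{Array programs.}
For c), we start from the following problem.
An \emph{array program} has a finite control graph with an initial location and a location $\nm{acc}$.
It has Boolean variables, initially $0$, among which $v=(v_1,\dots,v_n)$ serves as an address.
It also has two arrays $B_0,B_1:\{0,1\}^n\to\{0,1\}$ with arbitrary initial contents.
An edge tests a variable, sets a variable, or \emph{renews} one array, which gives it arbitrary new contents.
A location other than $\nm{acc}$ may carry a \emph{claim} $B_j[v]=b$, and a run may visit it only when the claim is true.

It is EXPSPACE-hard to decide whether some run reaches $\nm{acc}$.
Indeed, a configuration of a deterministic machine with exponentially bounded tape fits into one array, for a polynomial $n$.
The program reads a bit by branching to two locations with opposite claims.
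Using its variables as counters, it first checks that $B_0$ holds the initial configuration.
It then repeats the following steps.
If the current array holds an accepting configuration, it goes to $\nm{acc}$.
Otherwise, it renews the other array, checks that this holds the successor configuration, and exchanges the roles of the arrays.
The check proceeds cell by cell, as each new cell is determined by three old ones.
The program has polynomial size.

\medskip\noindent
\emph{The net.}
We represent the locations by places that share one control token, and each variable by two complementary places.
Array $B_j$ is represented by a \emph{bank} of places $p_{j,1},\dots,p_{j,n}$, with two initial tokens each.
There are four kinds of transitions.
\begin{itemize}
\item Each program edge moves the control token and tests or sets its variable.
An edge that renews $B_j$ instead consumes and reproduces two tokens on every place of bank $j$, while moving the control token.
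\item Bank $j$ has the \emph{probes} $a_{j,1},\dots,a_{j,n}$ and $d_j$.
Probe $a_{j,i}$ consumes one token from $p_{j,i}$, and $d_j$ consumes one token from every place of the bank.
Each probe $u$ also consumes the single initial token of a private place $\nm{key}_u$ and produces a token on a private place $\nm{flag}_u$.
Probes do not use the control token.
\item Each location with a claim on $B_j$ has a \emph{selector}.
It moves the control token to a place $\nm{sel}_j$ and consumes one token from every place of bank $j$.
\item Each probe $u$ of bank $j$ has a \emph{silencer}.
It moves the control token from $\nm{sel}_j$ to a place $\nm{off}_u$ and consumes the keys of all other probes of both banks.
\end{itemize}
This net $S$ is $2$-bounded and has polynomial size.
Let $\nm{quiet}$ say that all flags are empty.
With $c$ ranging over $\{0,1\}$, define the $ECTL$ formulas
\begin{align*}
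\nm{val}^1(u)&=\op{EX}\nm{flag}_u,
\qquad\quad
\nm{val}^0(u)=\op{EX}(\nm{off}_u\wedge\op{EX}\nm{quiet}),\\
\nm{check}_{j,b}&=\bigwedge_{i,c}\op{EX}\big(\nm{sel}_j\wedge\nm{val}^c(a_{j,i})\big)\\
&\qquad\wedge\op{EX}\Big(\nm{sel}_j\wedge\nm{val}^b(d_j)\wedge\bigwedge_i\bigvee_c\big(v_i=c\wedge\nm{val}^c(a_{j,i})\big)\Big),\\
\psi&=\op E\Big(\Big(\nm{quiet}\wedge\bigwedge_{\ell\text{ claims }B_j[v]=b}(\ell\to\nm{check}_{j,b})\Big)\Until\nm{acc}\Big).
\end{align*}
We show that the program can reach $\nm{acc}$ if and only if some initial state of $\PG(S,\emptyset)$ satisfies $\psi$.

\medskip\noindent
\emph{Arrays in patterns.}
Call a state \emph{regular} if it is quiet and the control token is on a location.
The control token never returns to a location after a selector.
So a regular state has all keys, and two tokens on each bank place.

In such a state, a token on $p_{j,i}$ has \emph{bit} $1$ if, together with the key, it forms an allowed candidate of $a_{j,i}$.
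Otherwise it has bit $0$.
A \emph{choice} in bank $j$ consists of one token from each of its places.
The \emph{address} of the choice is the vector of their bits.
Its \emph{value} is $1$ if, together with the key, it forms an allowed candidate of $d_j$, and $0$ otherwise.

The bank is \emph{proper} if the two tokens on each place have different bits.
Then each address belongs to exactly one choice, and the bank stores the array that maps addresses to values.
We regard an improper bank as storing the zero array.
A program step that does not renew $B_j$ leaves the tokens and keys of bank $j$ in place, and hence keeps its array.
After a renewal of $B_j$, all candidates of its probes contain new tokens, so the bank can be made proper with any contents.
The same freedom exists initially.

\medskip\noindent
\emph{Checking a claim.}
Let a selector for bank $j$ fire in a regular state.
It leaves one choice in the bank.
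Each probe $u$ of this bank then has exactly one candidate, with unchanged status.
So $\nm{val}^1(u)$ holds if and only if this candidate is allowed.
After the silencer of $u$, it is the only candidate in the whole net.
If it is allowed, every successor marks $\nm{flag}_u$.
If it is not allowed, the state is a quiet deadlock.
So $\nm{val}^0(u)$ holds if and only if the candidate of the silencer is allowed and that of $u$ is not.

Consider now a regular state whose location claims $B_j[v]=b$.
The first part of $\nm{check}_{j,b}$ implies that bank $j$ is proper.
The second part implies that the choice with address $v$ has value $b$.
So $\nm{check}_{j,b}$ implies the claim.
Conversely, suppose that the bank is proper, the claim is true, and all candidates of non-probes are allowed.
Then the selector can leave any choice, and we can allow the silencers in the resulting state.
Hence $\nm{check}_{j,b}$ holds.

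\medskip\noindent
\emph{Correctness.}
Take a path that witnesses $\psi$, up to its first visit to $\nm{acc}$.
It contains no selector, since the control token reaches $\nm{acc}$.
It contains no probe, since all earlier states are quiet and the last step moves the control token.
So it consists of program steps between regular states.
With the stored arrays, it is a run of the program in which all claims are true.

Conversely, follow a run to $\nm{acc}$ in the pattern graph.
Store its arrays in proper banks, and always allow all candidates of non-probes.
This path witnesses $\psi$.

By Theorem~\ref{thm:main}, all finite colourings of $S$ satisfy the $ACTL$ formula $\neg\psi$ if and only if $\nm{acc}$ is unreachable.
As EXPSPACE is closed under complement, c) follows.
\end{proof}

The deadlock injection of \cite{WW} turns a $2$-bounded skeleton, in polynomial time, into a net whose reachable markings have polynomially many bits.
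Checking a $CTL^*$ formula on such a net is in PSPACE, which is strictly contained in EXPSPACE.
So no polynomial-time transformation into such nets can be both sound and complete for $ACTL$ on $2$-bounded skeletons, even if it may also rewrite the formula.

\section{Extension to existential properties}\label{sec:ext}

It is natural to ask for an effective counterpart of Theorem~\ref{thm:main} for all of $CTL$.
There is none, even for safe nets.

\begin{theorem}[Undecidability for $ECTL$]\label{thm:undec}
It is undecidable whether all finite colourings of a given safe net satisfy a given $ECTL$ formula.
This holds even for formulas without $\mathbf X$ and without nested temporal operators.
\end{theorem}

\begin{proof}
We use Post's correspondence problem \cite{Post}.
Given finitely many pairs $(u_i,v_i)_{i\in I}$ of non-empty words over an alphabet $\Lambda$, it is undecidable whether $u_{i_1}\cdots u_{i_r}=v_{i_1}\cdots v_{i_r}$ for some indices $i_1,\dots,i_r$ with $r\geq 1$.
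Let $I$, $\Lambda$ and $\{\#\}$ be disjoint.
Take finite automata for
\[
L_1=\{i\,u_i\mid i\in I\}^+\#
\qquad\text{and}\qquad
L_2=\{i\,v_i\mid i\in I\}^+\#
\]
in which no edge leaves a final state.
Let $\Delta$ range over the two alphabets $I\cup\{\#\}$ and $\Lambda\cup\{\#\}$.
A solution corresponds to words $w_1\in L_1$ and $w_2\in L_2$ with equal projections to each $\Delta$.

Write $n_j^\Delta$ for the number of $\Delta$-symbols read by automaton $j$.
Extend the automata so that their states remember, for each $\Delta$, this number modulo $3$ and the last $\Delta$-symbol read (initially $\bot$).
Let $S$ be the disjoint union of the two automata, with states as places, edges as transitions, and one token on each initial state.
This net is safe.
The following conditions are Boolean combinations of atomic propositions:
\begin{itemize}
\item $\nm{end}$: both automata are in final states;
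\item $\nm{near}_\Delta$: $n_1^\Delta-n_2^\Delta\not\equiv 2\pmod 3$;
\item $\nm{clash}_\Delta$: $n_1^\Delta\equiv n_2^\Delta\pmod 3$, and the last $\Delta$-symbols differ.
\end{itemize}
We claim that there is a solution if and only if some finite colouring violates
\[
\psi=\op{EG}\neg\nm{end}\ \vee\ \bigvee_\Delta\op E(\nm{near}_\Delta\Until\nm{clash}_\Delta).
\]

Given a solution, fix accepting runs on $w_1$ and $w_2$.
Colour each token with its position in its run, and provide only the modes that follow these runs.
Then every path reaches $\nm{end}$.
The difference $n_1^\Delta-n_2^\Delta$ starts at $0$ and changes by at most one in each step.
It therefore stays in $\{0,1\}$ as long as $\nm{near}_\Delta$ holds, and lies in $\{-1,0,1,2\}$ one step later.
A witness for $\nm{near}_\Delta\Until\nm{clash}_\Delta$ would thus end with $n_1^\Delta=n_2^\Delta$ and different last symbols.
This is impossible, as the projections are equal.
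So $\psi$ fails.

Conversely, let a colouring violate $\psi$.
Then some firing sequence reaches $\nm{end}$, and its two parts read words $w_1\in L_1$ and $w_2\in L_2$.
The parts share no place, so every interleaving of their prefixes can be fired.
Suppose that the projections to some $\Delta$ differ.
Both end with their only $\#$, so they differ at a position $l$ that exists in both.
In each round, run the first part through its next $\Delta$-symbol, and then the second part through its next $\Delta$-symbol.
Then $\nm{near}_\Delta$ holds throughout, and $\nm{clash}_\Delta$ holds after $l$ rounds.
This contradicts the failure of $\psi$.
So the projections agree, and we have a solution.
\end{proof}

\section{Conclusion}

For universal properties of nets with bounded skeleton, unknown guards obey just two constraints: full classes accept every input, and the verdict on a set of tokens persists while these tokens remain.
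The pattern graph imposes these constraints and is sound and complete for $ACTL^*$.
For safe skeletons it needs only one extra bit per transition, whereas for $2$-bounded skeletons the problem is EXPSPACE-complete.
Linear time properties can be handled exactly without patterns, and the formulas that transfer from every unmodified skeleton form a decidable subset of $ACTL^*$.

We have not implemented the method, and its practical value remains to be measured.
Safe skeletons and the criteria of Section~\ref{sec:without} are the natural starting points.
Another question is which further information on a coloured net, such as place invariants, can be built into patterns while keeping completeness.

\end{document}
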